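# Newton–Schulz without memory: monotone analytic spectral filters at the optimal geometric rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon transforms a gradient $G=USV^\top$ by applying a list of odd quintic polynomials, one after another, to a single matrix. Dong and Sawin showed that repeating one such polynomial cannot produce $US^pV^\top$, and therefore used recurrences that keep a copy of $G$. We show that this memory is unnecessary once the coefficients may vary. For every positive analytic filter $\phi$ with nonvanishing derivative, Muon's unchanged iteration computes $U\phi(S)V^\top$ to error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. This rate is optimal in the worst case. The coefficients are bounded, and rounding errors grow only polynomially in the number of steps. For singular values in $[1/\kappa,1]$, every real power $p>0$, and more generally every power-like filter, takes $O(\log\kappa\cdot\log(\varepsilon^{-1}\log\kappa))$ steps. The proof also gives geometric convergence on monotone analytic targets for width-one networks with GELU or SiLU activation.

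## 1 Introduction

Muon [1] approximates the polar factor of a gradient by the iteration
$$X\leftarrow X\big(b_0I+b_1X^\top X+b_2(X^\top X)^2\big).\tag{1.1}$$
Its state is one matrix, and its behavior is set by a table of coefficients. Several recent optimizers replace the polar factor by another function of the singular values [2–5].

For Muon$^p$, Dong and Sawin [2] prove that no fixed polynomial iteration converges to $US^pV^\top$ when $0<p<1$. They conclude that the iteration needs continued access to $G$. Their argument does not cover coefficients that change from step to step, although such tables are already used for the polar factor [6]. What can (1.1) compute if only the table is changed, and how quickly?

With access to $G$, a Chebyshev expansion reaches error $\varepsilon$ for an analytic filter in $O(\log(1/\varepsilon))$ steps, by Bernstein's theorem. We prove that (1.1) has the same rate for monotone filters, although it cannot revisit its input, accumulate a sum, or exactly undo a nonlinear step.

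**Contributions.**

- We prove a Bernstein-type theorem for compositions of odd quintics (Theorem 2.1), with a matching worst-case lower bound (Theorem 5.1).
- We obtain nearly logarithmic dependence on the condition number for power-like filters, including irrational powers (Theorem 4.1).
- We prove dimension-free stability under arbitrary matrix perturbations (Theorem 5.2).
- We extend the rate to width-one networks with other analytic activations (Theorem 5.3).

## 2 Schedules: Muon's iteration with a general spectral filter

**Motivation.** A *step* is a real polynomial $q(x)=x(b_0+b_1x^2+b_2x^4)$. A *schedule* of length $T$ is a composition $Q=q_T\circ\dots\circ q_1$. Running (1.1) along it turns $USV^\top$ into $UQ(S)V^\top$. Uniform approximation of a scalar filter therefore gives approximation in spectral norm.

Call a real-analytic function $\phi$ on a compact interval $I$ a *regular filter* if either

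1. $I\subset(0,\infty)$, $\phi>0$, and $\phi'$ has no zero on $I$; or
2. $I=[0,1]$, $\phi$ is odd, and $\phi'>0$ on $I$.

The first case includes $x^p$ for every real $p\ne0$. The second includes $\tanh(x/\tau)$ and $x/\sqrt{x^2+\tau^2}$ for $\tau>0$.

**Theorem 2.1 (Geometric convergence without memory).** *For every regular filter $\phi$ there are a constant $C$ and an infinite sequence of steps $q_1,q_2,\dots$ with uniformly bounded coefficients such that, for every $\varepsilon\in(0,1/2)$, some $T\le C\log(1/\varepsilon)$ satisfies*
$$\max_{x\in I}|q_T\circ\dots\circ q_1(x)-\phi(x)|\le\varepsilon .$$

**The computational problem.** One can write an increasing $\phi$ as a flow and imitate a numerical integrator. At any fixed order, this gives an error polynomial in $1/T$. For a geometric rate we will satisfy $n$ nonlinear interpolation conditions with $O(n)$ steps. At the same time, the composition, whose degree is exponential in $n$, must stay bounded on a fixed complex domain.

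**Review of the step.** In the variable $y=x^2$, a step becomes $y\mapsto y(b_0+b_1y+b_2y^2)^2$. We call a composition of these maps a *word*. The target becomes $\Phi(y)=\phi(\sqrt y)^2$. For increasing $\phi$ it is *admissible* on $J=\{x^2:x\in I\}$, meaning that $\Phi'$ and $\Phi(y)/y$ are analytic and positive on $J$.

Words are closed under the rescaling $W^{(\lambda)}(y)=W(\lambda y)/\lambda$, which replaces each $(b_0,b_1,b_2)$ by $(b_0,\lambda b_1,\lambda^2b_2)$. This rule also makes sense at $\lambda=0$. We call a holomorphic function *real* if it commutes with complex conjugation.

**The construction (introduction).** We start from a rough approximation and append corrections of doubling length. Two facts make this possible. All proofs are in the appendix.

**First key fact (matching Taylor coefficients).**

**Theorem 2.2.** *For each $m\ge3$ there is a rule assigning to every real germ $f$ with $f(0)=0$ and $f'(0)>0$ a word $W_m[f]=f+O(y^{m+1})$. Its length depends only on $m$. Its steps have $b_0>0$, and their coefficients depend continuously on the first $m$ Taylor coefficients of $f$.*

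Suppose $f$ ranges over a uniformly bounded family on a fixed disc about $0$, with $f'(0)$ bounded below. The Schwarz lemma then gives, on that disc,
$$|W_m[f](y)-f(y)|\le C|y|^{m+1}.\tag{2.1}$$
We use this only with $m$ independent of $\varepsilon$.

**Second key fact (correcting a small error).** Fix an even integer $\mu\ge4$ and real numbers $A<B$ with $B>0$ and $A\ne0$. Define the lens
$$\Lambda(A,B)=\Big\{y:\ \Big|\arg\frac{y-A}{B-y}\Big|<\frac\pi\mu\Big\}.$$
It is the image of the unit disc $\mathbb D$ under the conformal map $\chi$ given by
$$\frac{\chi(z)-A}{B-\chi(z)}=\frac{|A|}{B}\Big(\frac{1-z}{1+z}\Big)^{2/\mu}.$$
Differentiation gives $|\chi'(z)|\asymp|1-z^2|^{2/\mu-1}$. Hence
$$|\chi'(z)|\ge c,\qquad \operatorname{dist}(\chi(z),\partial\Lambda)\le C(1-|z|)^{2/\mu}.\tag{2.2}$$

**Theorem 2.3 (From polynomial to exponential accuracy).** *There are $C,n_0$, locally uniform in $(A,B)$, with the following property. Let $n\ge n_0$, and let $\Psi$ be real and holomorphic on $\Lambda(A,B)$ with $|\Psi(y)-y|\le n^{-5}$. If $A<0$, assume $\Psi(0)=0$. Then some word $W$ of length at most $Cn$, with coefficients bounded by $C$, satisfies*
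$$|W(\chi(z))-\Psi(\chi(z))|\le C|z|^n\qquad(|z|\le1-2/n).$$

**The construction (conclusion).** The table is prepared independently of $G$.

> **Algorithm 1: building the coefficient table.**
>
> 1. Choose a word $W$ approximating $\Phi$ to a small fixed accuracy.
> 2. For $n=2^{j_0},2^{j_0+1},\dots$, apply Theorem 2.3 to $\Psi=\Phi\circ W^{-1}$ on a lens around $\Phi(J)$, and append the resulting word to $W$.

**Key ideas in the proofs.** Theorem 2.2 uses commutators with approximate inverses. For Theorem 2.3, we contract the lens toward a point and expand it again. During the contraction, the points of the lens sent near infinity sweep along its boundary. A small nonlinear term inserted at a given moment therefore acts like a pole at the current boundary point. The poles give a discrete Fourier basis of corrections. Their interactions are summable, so a fixed point argument cancels $n$ Taylor coefficients of the total error, including the error of the round trip itself.

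## 3 Explicit construction of the correction

Put $N=Mn$ and $h=\pi/N$, where $M$ is a large integer fixed at the end. Constants in this section may depend on $\mu,A,B$, but **not on $M$ or $n$**. Set
$$\theta_k=(k-\tfrac12)h\quad(1\le k\le N),\qquad\theta_{N+1}=\pi,\qquad t_k=4\sin^2(\theta_k/2).$$
With $\sigma=\operatorname{sign}A$, define the charts
$$\boxed{\ w_k(z)=\Big(1+\frac{t_kz}{(1-z)^2}\Big)^{-1/\mu},\qquad y_k(z)=\sigma+w_k(z).\ }\tag{3.1}$$
They are univalent on $\mathbb D$, since $z/(1-z)^2$ is univalent and omits $(-\infty,-1/4]$. We measure errors with the weights
$$\omega_k(z)=\frac{h}{\operatorname{dist}(z,\{e^{i\theta_k},e^{-i\theta_k}\})}\ge\frac h2 .$$
For $k\le N$, put $a_k=h\cot(\theta_k/2)$, $Y_k(w)=a_k(1-w^\mu)$, and
$$K_k(z)=h^3\sum_{l\ge1}l\sin(l\theta_k)z^{l+1}.$$
We use two polynomial vector fields, a *drift* and a *kick*:
$$\boxed{\ \mathcal D_k(w)=\frac{\log(t_{k+1}/t_k)}{\mu a_k}\,wY_k,\qquad \mathcal K_k(w)=-\frac{w}{2\mu}Y_k^2\Big(Y_k+\frac{h^2}{a_k}\Big).\ }\tag{3.2}$$

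**Lemma 3.1 (Charts and fields).** *The time-one flow of $\mathcal D_k$ takes $w_{k+1}(z)$ to $w_k(z)$, and $\mathcal K_k(w_k(z))=w_k'(z)K_k(z)$. Both fields have the form $w\Pi(Y_k(w))$, where $\Pi$ has degree at most three, coefficients in $[-1,1]$, and $\Pi(0)=0$. For $|z|\le1-h$,*
$$|Y_k(w_k)|\le2\omega_k,\qquad|K_k|\le h\omega_k^2,\qquad|K_k'|\le C\omega_k^3,\tag{3.3}$$
$$1+|w_k|\le Ch\,\omega_k^{-5}|w_k'|.\tag{3.4}$$
*The last bound also holds for $k=N+1$.*

**Lemma 3.2 (Building blocks).** *For large $M$, there are words with bounded coefficients such that, for $|z|\le1-1/n$, $k\le N$ and $\gamma\in[-1,1]$,*
$$\begin{aligned}
\mathrm{In}_k(y_{k+1}(z))&=y_k\big(z+O(h\omega_k^4)\big),\\
\mathrm{Out}_k(y_k(z))&=y_{k+1}\big(z+O(h\omega_k^4)\big),\\
\mathrm{Kick}_{k,\gamma}(y_k(z))&=y_k\big(z+\gamma K_k(z)+O(h\omega_k^4)\big),\\
\mathrm{Enter}(\chi(z))&=y_{N+1}\big(z+O(h^4)\big),\\
\mathrm{Exit}(y_{N+1}(z))&=\chi\big(z+O(h^4)\big).
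\end{aligned}$$
*The first three have length $O(\sqrt{N/k})$ and the last two have length $O(N)$. The kick depends continuously on $\gamma$.*

For $\gamma\in[-1,1]^N$, let $W_\gamma$ apply the following words from left to right, and then one final step:
$$\mathrm{Enter},\ \mathrm{In}_N,\ \mathrm{Kick}_{N,\gamma_N},\ \dots,\ \mathrm{In}_1,\ \mathrm{Kick}_{1,\gamma_1},\ \mathrm{Out}_1,\ \dots,\ \mathrm{Out}_N,\ \mathrm{Exit}.$$
Its length is $O(N)$, because $\sum_{k\le N}\sqrt{N/k}\le2N$.

**Lemma 3.3 (The round trip).** *Let $M$ be large, let $n$ be large in terms of $M$, and let $\Psi$ be as in Theorem 2.3. The final step can be chosen continuously in $\gamma$ so that, on $|z|\le1-2/n$,*
$$\chi^{-1}\circ W_\gamma\circ\chi-\chi^{-1}\circ\Psi\circ\chi=\sum_{k=1}^N\gamma_kK_k+R_\gamma,\tag{3.5}$$
*where $R_\gamma(0)=R_\gamma'(0)=0$ and $|R_\gamma(z)|\le Ch^4(1-|z|)^{-3}$.*

## 4 Fractional powers and ill-conditioned spectra

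The constant in Theorem 2.1 depends on the filter and the interval. For filters whose log–log slope is bounded above and below, we can control its growth with the condition number.

**Theorem 4.1 (Power-like filters).** *Fix $\delta\in(0,1)$ and let $\kappa\ge3$. Suppose $f(s)=\log\phi(e^s)$ is real with $f'\ge\delta$ on $[-\log\kappa,0]$. Suppose also that it extends holomorphically, with $|f'|\le1/\delta$, to the complex $\delta$-neighborhood of that interval. For every $\varepsilon\in(0,1/2)$, some schedule $Q$ of length at most*
$$C_\delta\log\kappa\cdot\log\frac{\log\kappa}{\varepsilon}$$
*satisfies $|Q(x)/\phi(x)-1|\le\varepsilon$ on $[1/\kappa,1]$.*

This covers $x^p$ for all real $p>0$. It also covers the broken power laws $x^{p_1}(x+\tau)^{p_2-p_1}$ with $p_1,p_2>0$, uniformly in $\tau>0$.

**Complexity.** For $p=1/3$, the recurrence of [2] is $x_{i+1}=x_i+c(x_0-x_i^3)$. Its nonnegative iterates satisfy $x_i\le(1+ci)x_0$. At $x_0=1/\kappa$ it therefore needs $\Omega(\kappa^{2/3})$ steps for relative error $1/2$. Theorem 4.1 needs $O(\log\kappa\log\log\kappa)$ steps and keeps no copy of $G$. Methods that store several matrices can be faster still, as discussed in Section 6.

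## 5 Analysis

**The rate is optimal.** Consider the regular filters
$$\phi_\alpha(x)=x+\sum_{l\ge1}\alpha_l4^{-l}x^{2l+1},\qquad0\le\alpha_l\le1.$$

**Theorem 5.1.** *For every nondegenerate compact interval $I\subset[0,1]$ there is $C$ such that, for each $T\ge1$, some $\phi_\alpha$ has uniform distance at least $e^{-CT}$ on $I$ from every schedule of length $T$. No bound on the schedule's coefficients is assumed.*

**Rounding errors grow polynomially.** Small errors need not preserve the singular vectors, so this requires a statement about matrices.

**Theorem 5.2.** *Take the schedules constructed for Theorem 2.1, and let the singular values of $G$ lie in $I$. Suppose each of the $T$ steps incurs an arbitrary additive error of spectral norm at most $u\le cT^{-8}$. Then the output changes by at most $CT^6u$. The constants depend only on $\phi$ and $I$.*

Thus a per-step accuracy of $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits suffices.

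**Other activations.** The proof uses little about quintics beyond Theorem 2.2.

**Theorem 5.3.** *Let $\psi:\mathbb R\to\mathbb R$ be analytic, and suppose its Schwarzian derivative $\psi'''/\psi'-\frac32(\psi''/\psi')^2$ takes both signs. Every real-analytic function with nonvanishing derivative on a compact interval is within $\varepsilon$ of a composition of $O(\log(1/\varepsilon))$ copies of $\psi$ and affine maps. The hypothesis holds for GELU and SiLU.*

**Limitations.** The constants from our proof are large, and the kicks are obtained from Brouwer's theorem. We do not supply a practical table for five or six steps. Theorem 5.1 concerns the worst filter in a class, and we do not claim that the dependence on $\kappa$ in Theorem 4.1 is optimal.

## 6 Related work

**Spectral transforms for Muon.** Polar Express [6] finds optimal schedules for the sign function. For fractional powers, [3] and [4] use coupled iterations, and [2] uses bivariate recurrences. Massena, Friedrich and Serrurier [5] test numerically fitted Newton–Schulz-style iterations and find them fast but of limited accuracy. With extra stored matrices, Newton's method converges quadratically to rational powers [7], and Paterson–Stockmeyer evaluation [8] handles an analytic filter with $O(\sqrt{\log(1/\varepsilon)})$ products. Our results concern the one-matrix iteration (1.1).

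**Approximation by composition.** The closest works are those of Gawlik and Nakatsukasa [9] and Yeon [10]. Their fast approximations of roots and of $|x|$ reuse the input. The pure compositions in [9] approximate the locally constant sector function. Yeon asks how powerful compositions of simple univariate functions are, and studies general targets numerically. Theorems 2.1 and 5.3 answer this for analytic targets without critical points. We know of no earlier geometric rate for this class by pure compositions of bounded degree.

**Sources of the methods.** Qualitative approximation through flows and brackets is standard in control theory and deep learning [11, 12]. Our starting approximation follows the isotopy-and-Runge argument of Andersén–Lempert theory [13]. Commutator correction comes from the Solovay–Kitaev theorem, which has an inverse-free version [14]. The moving boundary pole comes from Loewner's method [15], and Theorem 4.1 uses the classical factorization of quasiconformal maps [16]. Quantum singular value transformation [17] is a counterpart of Theorem 2.1 in which the input is queried at every step.

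## 7 Conclusion

Changing only Muon's coefficient table realizes every regular filter at a geometric rate, which is the best possible in general. The obstruction in [2] is therefore specific to repeating a single polynomial. It remains open to find short practical tables, and to determine the best exponential rate for a given filter.

## Appendix: Proofs

We prove Theorem 2.2 and the lemmas of Section 3 first, then Theorems 2.3 and 2.1, and finally the results of Sections 4 and 5.

### Proof of Theorem 2.2

For $m=3$, take $b_0+b_1y+b_2y^2$ to be the Taylor polynomial of $\sqrt{f(y)/y}$.

Let $m\ge4$. Work in the group of series $y+O(y^2)$ under composition, modulo $y^{m+1}$. The elements $Z_t=y+ty^m$ are central. Put
$$\Gamma=W_{m-1}[y+y^2],\quad\Delta=W_{m-1}[y+y^{m-1}],\quad\Gamma_*=W_{m-1}[\Gamma^{-1}],\quad\Delta_*=W_{m-1}[\Delta^{-1}].$$
Then $\Gamma_*=\Gamma^{-1}Z_\alpha$ and $\Delta_*=\Delta^{-1}Z_\beta$ for some real $\alpha,\beta$. Expansion gives $\Gamma\Delta=\Delta\Gamma Z_{3-m}$, so
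$$\Gamma^k\Delta^k\Gamma_*^k\Delta_*^k=Z_{(3-m)k^2+(\alpha+\beta)k}.$$
Exchanging the roles of $\Gamma$ and $\Delta$ reverses the sign of the $k^2$ term. For large $k$ we obtain words
$$D_\pm=y\pm d_\pm y^m+O(y^{m+1}),\qquad d_\pm>0.$$

For real $t$, let $\lambda_\pm=(\max(\pm t,0)/d_\pm)^{1/(m-1)}$. The word $D_+^{(\lambda_+)}\circ D_-^{(\lambda_-)}$ represents $Z_t$, and its coefficients are continuous in $t$. Define
$$W_m[f]=W_{m-1}[f]\circ D_+^{(\lambda_+)}\circ D_-^{(\lambda_-)},$$
where $t$ is the $y^m$ coefficient of $(f-W_{m-1}[f])/f'(0)$. ∎

### Proof of Lemma 3.1

The field $w(1-w^\mu)/\mu$ multiplies $w^{-\mu}-1$ by $e^{-s}$ in time $s$. This proves the assertion about the drift.

Drop the index $k$ and put $P=1-2z\cos\theta+z^2$. Then $w^\mu=(1-z)^2/P$, and
$$g(z):=Y(w(z))=\frac{2hz\sin\theta}{P}=-ih\Big(\frac1{1-e^{i\theta}z}-\frac1{1-e^{-i\theta}z}\Big).$$
Since $K=h^2z^2g'/2$, the last expression gives (3.3).

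Next, $(z/P)'=(1-z^2)/P^2$ and $(1+z)^2/P=1+ag/h^2$. Hence
$$Kg'=\tfrac12h^2(zg')^2=\tfrac12g^2w^\mu(h^2+ag).$$
Substituting $g'=-a\mu w^{\mu-1}w'$ gives $Kw'=\mathcal K(w)$. The coefficient bounds follow from
$$\log\frac{t_{k+1}}{t_k}=\int_{\theta_k}^{\theta_{k+1}}\cot\frac\theta2\,d\theta\le a_k,\qquad\frac{h^2}{a_k}\le h\cot\frac h4\le4.$$

For (3.4), put $\vartheta=\pi-\theta+h$. The distance from $z$ to the nearer of $e^{\pm i\theta}$ is $h/\omega$. Also $\omega\le1$, $|1\pm z|\ge h$ and $\theta\vartheta\ge ch$. The triangle inequality gives
$$c\omega\theta\le|1-z|\le\frac{C\theta}\omega,\qquad|1+z|\ge c\omega\vartheta,\qquad|P|\le\frac h\omega\Big(\frac h\omega+2\sin\theta\Big)\le\frac{Ch\theta\vartheta}{\omega^2}.$$
Since $t\asymp\theta^2$, it follows that
$$\Big|\frac w{w'}\Big|=\frac{\mu|1-z||P|}{t|1+z|}\le Ch\omega^{-4},\qquad|w|^{-\mu}=\frac{|P|}{|1-z|^2}\le C\omega^{-4}.$$
As $\mu\ge4$, these imply (3.4). ∎

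### Proof of Lemma 3.2

**The words.** Let $v=w\Pi(Y_k)$ be $\mathcal D_k$, $-\mathcal D_k$ or $\gamma\mathcal K_k$. Put
$$r=\lceil\sqrt{N/k}\rceil,\qquad\lambda=(a_kr^{-1/3})^{1/\mu},\qquad\hat y=\lambda y=\lambda(w+\sigma).$$
Since $a_k\le4/k$, we have $\lambda^\mu\le4N^{-1/6}$. In the coordinate $\hat y$, the field $v/r$ is
$$r^{-1}(\hat y-\lambda\sigma)\,\Pi\big(a_k-r^{1/3}(\hat y-\lambda\sigma)^\mu\big).$$
Its coefficients are bounded because $\deg\Pi\le3$. It vanishes at $\hat y=0$ because $\mu$ is even. So (2.1) applies uniformly to its time-one map $f$. Our word is the $r$-fold repetition of $W_{60\mu}[f]^{(\lambda)}$. It has the stated length, coefficient bound and continuity.

**Their errors.** Write $\omega=\omega_k(z)\in[h/2,\pi/M]$. Along the flow of $v$,
$$\dot Y_k=-\mu(a_k-Y_k)\Pi(Y_k),\qquad\dot w=w\Pi(Y_k).$$
The orbit in question starts or ends at $w_k(z)$, where $|Y_k|\le2\omega$. For large $M$, therefore, $|Y_k|\le C\omega$ and $|w|\asymp|w_k(z)|$ along the whole orbit.

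Put $H=1+|w_k(z)|$, so that $a_kH^\mu\le C(a_k+\omega)$. Take a disc about $0$ of radius $O(H)$ containing the $H$-neighborhood of the orbit. On this disc,
$$|v'|\le C,\qquad|\hat y|^\mu\le C(a_k+\omega)r^{-1/3}\le C\omega^{1/6}.$$
By (2.1), one repetition differs there from the time-$1/r$ flow by at most $C|y||\hat y|^{60\mu}\le CH\omega^{10}$. Since $r\le C/\omega$, the discrete Gronwall inequality bounds the accumulated error by $CH\omega^9$. For large $M$, this also keeps the computed orbit in the disc.

The exact endpoint has the form $w_{k'}(z_1)$ with $k'\in\{k,k+1\}$. For the drifts, $z_1=z$. For the kick, $z_1$ is the time-one flow of $\gamma K_k$, so (3.3) gives $z_1=z+\gamma K_k(z)+O(h\omega^5)$. In each case $\omega_{k'}(z_1)\asymp\omega$.

By (3.4), the accumulated error is at most $Ch\omega^4|w_{k'}'(z_1)|$. Koebe's quarter theorem, on a disc of radius $O(h\omega^4)$ about $z_1$, shows that the computed endpoint is $w_{k'}(z_1+O(h\omega^4))$.

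**Entering and leaving.** The definitions give
$$y_{N+1}(z)=\frac{B-A}{|A|B}\cdot\frac{\chi(z)}{1-\chi(z)/B}.$$
Let Enter be $N$ repetitions of $W_{20}[y/(1-y/B)]^{(1/N)}$, followed by the displayed dilation.

The exact orbit of $y=\chi(z)$ is $y/(1-sy/B)$ for $0\le s\le1$. We have $|\arg(1-y/B)|<\pi/4$ and $|1-y/B|\ge cN^{-1/2}$. Hence $cN^{-1/2}\le|1-sy/B|\le C$. The orbit thus has size $O(N^{1/2})$, and every partial flow has derivative $O(N)$ within distance $1/N$ of it.

By (2.1), each repetition has error $O(N^{-9})$, so the total error is $O(N^{-7})$. Exit reverses the construction using $y/(1+y/B)$ and has the same bounds. Since $|y_{N+1}'|$ and $|\chi'|$ are bounded below, Koebe's theorem finishes the proof. ∎

### Proof of Lemma 3.3

Put $\Omega=h/(1-|z|)$, so that $h\le\Omega\le\pi/M$. The nodes have spacing $h$, and therefore
$$\sum_k\omega_k(z)^j\le C\sum_{i\ge0}\Big(\frac h{1-|z|+ih}\Big)^j\le C\Omega^{j-1}\qquad(j=2,3,4).\tag{A.1}$$

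Follow $z$ through the blocks, reading each in its charts. While the total displacement is at most $h$, Lemma 3.2 applies and every weight stays within a factor two of its value at $z$. By (3.3) and (A.1), the displacement after the next block is then at most $Ch\Omega$, with $C$ independent of the block. For large $M$ this is below $h$, so the bound holds throughout.

Replacing the argument of each $K_k$ by the original $z$, and adding all block errors, costs at most
$$Ch\Omega\sum_k\omega_k^3+Ch\sum_k\omega_k^4+Ch^4\le Ch\Omega^3.$$
Before the final step, the round trip is therefore $z+\sum_k\gamma_kK_k+O(h\Omega^3)$. For large $n$ we have $n^{-5}\le h^4$. Then (2.2) and Koebe's theorem give $\chi^{-1}\circ\Psi\circ\chi=z+O(h^4)$.

Each $K_k$ vanishes to second order at $0$. By Cauchy's estimate, the word so far and $\Psi$ have values and derivatives at $\chi(0)$ that differ by $O(h^4)$. We choose the final step to make both agree exactly.

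- If $A<0$, then $\chi(0)=0$ and both maps fix $0$. A dilation suffices.
- If $A>0$, use $y(b_0+b_1y)^2$. Prescribing its value and derivative at a positive point prescribes those of $b_0+b_1y$, on taking the positive square root.

In both cases $(b_0,b_1,b_2)=(1,0,0)+O(h^4)$, continuously in $\gamma$. This step moves the $z$-coordinate by $O(h^4)$, which is $O(h\Omega^3)$. ∎

### Proof of Theorem 2.3

Write $R_\gamma(z)=\sum_{l\ge1}e_lz^{l+1}$. The $e_l$ are real and continuous in $\gamma$. By Lemma 3.3 and the maximum principle, $|R_\gamma(z)/z^2|\le Ch^4(1-|z|)^{-3}$. Radial integration gives
$$\Big|\sum_{l\ge1}\frac{e_l}{l}z^l\Big|\le Ch^4n^2\qquad(|z|\le1-2/n).$$
Take the de la Vallée Poussin mean
$$\Theta_\gamma(z)=\sum_{1\le l<2n}\min(1,2-l/n)\frac{e_l}{l}z^l.$$
This operation increases the maximum on a circle by at most a factor three. Passing to the unit circle costs at most $(1-2/n)^{-2n}\le C$, since the degree is below $2n$. Thus the continuous map
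$$\mathcal T(\gamma)_k=-\frac2{\pi h^2}\operatorname{Im}\Theta_\gamma(e^{i\theta_k})$$
satisfies $\|\mathcal T(\gamma)\|_\infty\le Ch^2n^2=C\pi^2/M^2$.

Now fix $M$ so large that this is at most $1$. Brouwer's theorem gives $\gamma\in[-1,1]^N$ with $\mathcal T(\gamma)=\gamma$. For $1\le l,l'<N$,
$$\sum_{k=1}^N\sin(l\theta_k)\sin(l'\theta_k)=\frac N2\,\mathbf 1_{l=l'}.$$
For $1\le l\le n$, the coefficient of $z^{l+1}$ in $\sum_k\gamma_kK_k$ is therefore
$$h^3l\cdot\frac N2\cdot\Big(-\frac{2e_l}{\pi h^2l}\Big)=-e_l.$$
So (3.5) vanishes to order at least $n+2$ at $0$, and the same is true of $(W_\gamma-\Psi)\circ\chi$. That function is bounded by $\operatorname{diam}\Lambda$ on $|z|\le1-2/n$. The Schwarz lemma bounds it by $C|z|^n$. All constants used are locally uniform in $(A,B)$. ∎

### Proof of Theorem 2.1

Let $\Phi$ be admissible on $J$. Choose a compact convex neighborhood $\mathcal C$ of $J$, symmetric about $\mathbb R$, near which $\Phi'$ and $\Phi/y$ are holomorphic with positive real part.

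**A starting word.** We first show that $\Phi$ is a uniform limit of words on $\mathcal C$. The maps $\Phi_t=(1-t)y+t\Phi$, for $0\le t\le1$, are univalent near a slightly larger convex set $\mathcal C'$, and $\Phi_t/y$ has no zero there. They form the flow of
$$v_t=(\Phi-y)\circ\Phi_t^{-1}.$$
The quotient $v_t(y)/y$ is holomorphic near the closed Jordan domain $\Phi_t(\mathcal C')$. Runge's theorem and symmetrization approximate $v_t$ there by real polynomials vanishing at $0$. Freezing time on short intervals and applying Gronwall's inequality reduces the claim to finitely many flows of such polynomials $v$.

Suppose $\deg v\le d+1$ with $d\ge2$. In the coordinate $\hat y=\tau^{1/d}y$, the Euler step $y+\tau v(y)$ has bounded coefficients. By (2.1) with $m=2d$, a word approximates it to $O(\tau^2)$ on bounded sets. Convergence of Euler's method proves the claim.

**Appending corrections.** Write $\Phi(J)=[\ell,\ell']$ and $\Lambda_s=\Lambda(\ell-s,\ell'+s)$. Choose $\rho$ small and then $\mu$ large so that $\Lambda_{3\rho}\subset\Phi(\mathcal C)$, with $3\rho<\ell$ if $\ell>0$. These lenses are convex and homothetic, so
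$$\operatorname{dist}(\Lambda_{s'},\partial\Lambda_s)\ge c(s-s')\qquad(s'<s).$$
Put $s_j=\rho(2+1/j)$. For $j\ge j_0$ we construct words $W_j$ such that $E_j=W_j\circ\Phi^{-1}$ satisfies
$$|E_j(y)-y|\le2^{-6j}\qquad(y\in\Lambda_{s_j}).\tag{A.2}$$
Here $j_0$ is a large constant, and the starting word supplies $W_{j_0}$.

Given $W_j$, let $s=(s_j+s_{j+1})/2$. By Rouché's theorem, $\Psi=E_j^{-1}$ is well defined on $\Lambda_s$. It is real, holomorphic and within $2^{-6j}$ of the identity, and it fixes $0$ if $\ell=0$. Apply Theorem 2.3 with $n=2^j$ to obtain $W$, and put $W_{j+1}=W\circ W_j$. Then
$$E_{j+1}(y)-y=(W-\Psi)(E_j(y)).$$

For $y\in\Lambda_{s_{j+1}}$, the point $E_j(y)$ is at distance at least $cj^{-2}$ from $\partial\Lambda_s$. By (2.2), its disc coordinate has $1-|z|\ge cj^{-\mu}$. The new error is at most $C\exp(-c2^jj^{-\mu})$, which gives (A.2) for $j+1$ when $j_0$ is large.

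For $y\in\Lambda_\rho$ we have instead $1-|z|\ge c$. Consequently
$$|W_{j+1}-\Phi|\le Ce^{-c2^j}\quad\text{on }\mathcal N=\Phi^{-1}(\Lambda_\rho),\qquad\operatorname{length}(W_{j+1})\asymp2^j.\tag{A.3}$$

**Returning to $x$.** By (A.3) and the maximum principle, $W_{j+1}/y$ is within $Ce^{-c2^j}$ of the positive function $\Phi/y$ on $J$. The corresponding schedule satisfies $Q(x)^2=W_{j+1}(x^2)$. Hence $Q(x)/x$ has constant sign on $I$, and one of $\pm Q$ is within $Ce^{-c2^j}$ of $\phi$. Choose the sign of the last step of each correction accordingly. This does not change the words, and it proves the increasing case.

If $\phi$ decreases, take a fixed schedule $Q_0$ that is $C^1$-close to the increasing affine map from $I$ onto $[0.7,0.9]$. One exists by (A.3) and Cauchy's estimate. The schedule $Q_1=Q_0-Q_0^3$ is positive with negative derivative. Apply the increasing case to $\phi\circ Q_1^{-1}$. ∎

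**Uniformity.** Suppose a family of admissible maps on $J$ is holomorphic and uniformly bounded on one neighborhood of $J$, with $\Phi'$ and $\Phi/y$ uniformly bounded below on $J$. Then (A.3) holds uniformly, on a common neighborhood of $J$. Indeed, $\mathcal C,\rho,\mu,j_0$ can be chosen uniformly, and finitely many starting words suffice by Montel's theorem.

### Proof of Theorem 4.1

We use two standard facts [16]. A measurable Beltrami coefficient of supremum norm below one determines a unique quasiconformal homeomorphism of the sphere fixing $0,1,\infty$. For fixed $K$, the $K$-quasiconformal maps with this normalization form a compact family.

Normalize $\Phi(1)=1$ and put $L=2\log\kappa$. The function $\log\Phi(e^s)$ satisfies the hypotheses on $[-L,0]$, and we now call it $f$. Constants depend only on $\delta$.

**Extension.** Extend $f$ along $\mathbb R$, affinely outside a slightly larger interval, so that $f'$ is Lipschitz and $\delta/2\le f'\le1/\delta$. On $\mathbb C/2\pi i\mathbb Z$ define
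$$f_0(s+i\alpha)=f(s)+i\beta(s,\alpha).$$
Here $\beta$ is odd in $\alpha$, equals $f'(s)\alpha$ for $|\alpha|\le\delta$, and is affine on $[\delta,\pi]$ with $\beta(s,\pi)=\pi$. This is a uniformly bi-Lipschitz homeomorphism.

Within distance $2\eta$ of $[-L,0]$, the holomorphic $f$ differs from $f_0$ by $O(\eta^2)$, and the difference has gradient $O(\eta)$. For small fixed $\eta$, a symmetric cutoff therefore gives a bi-Lipschitz homeomorphism equal to $f$ within distance $\eta$ of the interval. Exponentiating gives a $K$-quasiconformal extension $F$ of $\Phi$. It fixes $0,1,\infty$ and commutes with conjugation.

**Factorization.** Let $\nu=\lceil L\rceil$ and $r_j=e^{-L+jL/\nu}$ for $0\le j\le\nu$. Let $F_j$ fix $0,\infty$ and send $r_j$ to $1$, with the Beltrami coefficient of $F$ on $|y|<r_j$ and coefficient zero elsewhere. By uniqueness, $F_j$ commutes with conjugation and preserves $[0,\infty]$. On $[r_0,1]$,
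$$\Phi=(F\circ F_\nu^{-1})\circ(F_\nu\circ F_{\nu-1}^{-1})\circ\dots\circ(F_1\circ F_0^{-1})\circ F_0(r_0\,\cdot)\circ(y/r_0).$$
Split $y/r_0$ into $\nu$ equal dilations. Every factor is now $K^2$-quasiconformal, fixes $0,\infty$, and sends $1$ to a number comparable to $1$.

The map $F_{j+1}\circ F_j^{-1}$ is conformal outside
$$F_j\big(\{r_j\le|y|\le r_{j+1},\ |\arg y|\ge\eta\}\big).$$
By compactness of the normalized maps $F_j(r_j\,\cdot)$, this set stays a fixed spherical distance from $[0,\infty]$. Likewise, $F_0(r_0\,\cdot)$ and $F\circ F_\nu^{-1}$ are conformal on fixed neighborhoods of $[1,\infty]$ and $[0,1]$ respectively.

Conjugate the factors by $\xi=y/(1+y)$. They become admissible maps on $[0,1]$, $[1/2,1]$ or $[0,1/2]$, and by compactness the uniform form of (A.3) applies. It also applies to the initial and final changes of coordinate.

**Errors.** Approximate each of these $O(\nu)$ maps to accuracy $\varepsilon'$. When the map fixes $\xi=1$, add a dilation so that its word does too. The error then vanishes at whichever of $0,1$ lie in its interval. Hence each approximation perturbs $\log y$ by $O(\varepsilon')$.

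Every partial composition of the exact factors is $K^2$-quasiconformal and fixes $0,\infty$. It is conformal on a neighborhood of fixed logarithmic width of its current interval. By compactness and Cauchy's estimate, its derivative in logarithmic coordinates is bounded on a smaller such neighborhood. The errors therefore sum to $O(\nu\varepsilon')$. Take $\varepsilon'=c\varepsilon/\nu$ and return to $x$ as before. ∎

### Proof of Theorem 5.1

We use the standard consequence of Warren's theorem [18] that $s\ge d$ polynomials of degree at most $D$ in $d$ real variables realize at most $(8eDs/d)^d$ sign patterns in $\{-,0,+\}^s$.

Let $\alpha_1,\dots,\alpha_n$ range over multiples of $2^{-n}$ in $[0,1)$, with all other $\alpha_l=0$. This gives $2^{n^2}$ filters. Take $n$ nodes, equally spaced in $x^2$, across the upper half of $I$. Two of the filters differ in some coefficient by at least $8^{-n}$. By Lagrange interpolation, they differ at some node by at least $4\eta$, where $\eta=e^{-C_1n}$.

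Suppose each filter is within $\eta$ of a schedule of length $T\le n/3$. These schedules give distinct sign patterns to the quantities $Q(x_i)-j\eta$, where $x_i$ is a node and $j$ is an integer with $|j\eta|\le3$. These are at most $7n/\eta$ polynomials of degree at most $5^T$ in the $3T$ coefficients. Hence $n^2\le CT(T+n)$. This fails when $n$ is a sufficiently large constant multiple of $T$. ∎

### Proof of Theorem 5.2

A fixed initial schedule changes only constants, so assume that $\phi$ increases. Transposing if necessary, assume that $G$ has at least as many rows as columns. Let $H_i$ be the word formed by the first $i$ steps. The full word is univalent on $\mathcal N$ by (A.2), and hence so is each $H_i$. We claim that
$$|H_i|\le C,\qquad|H_i'|\ge cT^{-2}\qquad\text{on }\mathcal N.\tag{A.4}$$

This is clear within the fixed starting word and at the ends of corrections. During a correction, the disc coordinate stays in a fixed compact subset of $\mathbb D$, where the accumulated map is $z+O(h^2)$. There $|w_k|\asymp1$ and $|w_k'|\asymp t_k\ge cT^{-2}$. This proves (A.4) between blocks.

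Within a block of $r$ repetitions, each repetition has derivative $1+O(1/r)$, by the estimates for Lemma 3.2. An initial part of one repetition has bounded length, bounded coefficients and $b_0\ge c$, and is evaluated at small $\hat y$. It changes sizes and derivatives by bounded factors. This proves (A.4).

By Koebe's theorem, $H_i(\mathcal N)$ contains the $4\eta$-neighborhood of $H_i(J)$, with $\eta=cT^{-2}$. Steps $i+1,\dots,j$ act as $X\mapsto XP(X^\top X)$ for a polynomial $P$ with
$$yP(y)^2=H_j\circ H_i^{-1}(y).$$
On the boundary of the $2\eta$-neighborhood we have $|y|\ge2\eta$, because either $0\in H_i(J)$ or $0\notin H_i(\mathcal N)$. Thus $|P|\le CT$ on this contour.

Cauchy's formula and the resolvent identity show that $XP(X^\top X)$ has Lipschitz constant at most $CT\eta^{-2}\le CT^5$ within distance $c\eta$ of the exact iterate. Telescoping and induction on $j$ bound the error after step $j$ by $CT^6u$. The assumption $u\le cT^{-8}$ keeps every computed iterate in the required neighborhood. ∎

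### Proof of Theorem 5.3

Affine changes make the target admissible on $[0,1]$. Now let a word mean a composition of $\psi$ and affine maps that fixes $0$ with positive derivative. This class contains the dilations and is closed under rescaling.

The induction for Theorem 2.2 can start at $m=1$, provided $D_\pm$ exist for $m=2,3$. Normalizing $\psi$ at a noncritical point gives a word $g(y)=y+\alpha y^2+\beta y^3+\cdots$, whose Schwarzian at $0$ is $6(\beta-\alpha^2)$. Put $\tilde g(y)=-g(-y)$. At a point with $\alpha\ne0$, the words $g$ and $\tilde g$ serve for $m=2$. For $m=3$, use
$$g\circ\tilde g=y+2(\beta-\alpha^2)y^3+O(y^4)$$
at points where the Schwarzian has each sign.

Locally in the prescribed Taylor coefficients, the resulting words are holomorphic on a common disc and vary continuously there. So (2.1) holds on a possibly smaller fixed disc, which suffices in every use above. The only other use of quintics in proving (A.3) was the final step of Lemma 3.3. Here $A<0$, so that step is a dilation.

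Finally, the Schwarzian equals $-2g''/g$ for $g=|\psi'|^{-1/2}$. For GELU and SiLU, this $g$ blows up at a critical point, so it is not concave near that point. It is also strictly increasing and bounded on a right half-line, so it is not convex there. Both signs therefore occur. ∎
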